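# Limiting average cost control by a single contraction, with a correction to a theorem of Hilgert and Hernández-Lerma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control systems $x_{t+1}=G_n(x_t,a_t)+\xi_t$, where $G_n\to G_\infty$ pointwise, under the continuity, compactness, drift and minorization hypotheses of Hilgert and Hernández-Lerma (2001). One application of Banach's fixed point theorem solves the average cost optimality equation and gives an optimal stationary policy for every $n\le\infty$. Their main theorem also asserts that the relative value function can be taken nonnegative and that the optimal costs converge. We show by examples that both assertions are false under those hypotheses. We prove the first for costs that tend to infinity with the weight function. We prove the second when $G_n$ converges uniformly in the action and a moment condition holds.

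## 1. Introduction

For each fixed $n\in\overline{\mathbb N}:=\mathbb N\cup\{\infty\}$, where $\mathbb N:=\{0,1,\dots\}$, consider the $\mathbb R^d$-valued control system

$$x_{t+1}=G_n(x_t,a_t)+\xi_t\qquad(t\in\mathbb N),\tag{1}$$

with states $x_t$, actions $a_t$ and i.i.d. disturbances $\xi_t$. The systems are linked by the condition

$$G_n(x,a)\to G_\infty(x,a)\quad\text{as }n\to\infty,\text{ for each }(x,a).\tag{2}$$

Under Assumptions 1–3 below, Hilgert and Hernández-Lerma [9, Theorem 4] state the following about the *expected average cost* (EAC).

- **(A)** For each $n\in\overline{\mathbb N}$ the optimal cost is a constant $\varrho_n$. The average cost optimality inequality has a solution $h_n$ of finite weighted norm, and a stationary policy attaining the minimum in it is EAC optimal.
- **(B)** The function $h_n$ can be taken nonnegative.
- **(C)** $\varrho_n\to\varrho_\infty$.

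*That theorem cannot be proved in full, because (B) and (C) are false under its hypotheses* (Proposition 7). We prove (A) under the original hypotheses, with equality in place of the inequality. We prove (B) and (C) under three further conditions, collected in Assumption 4, and our examples show that none of the three can simply be deleted.

The argument in [9] combines discounted problems with the geometric ergodicity estimates of [5]. Shorter routes to the optimality equation use contractions built from the transition law minus its minorizing part. Vega-Amaya [13] first identifies the optimal cost through invariant measures. Küenle and Schurath [11] solve a family of fixed point problems and then study the dependence on the parameter. Here there is one fixed point $u_n$, from which both $\varrho_n$ and $h_n$ are read off. No discounted problem, invariant measure, ergodic theorem or parameter is needed for its construction. The minorizing function does not appear in the operator, so its regularity plays no role.

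The change of unknowns that achieves this is the deflation of Akian and Gaubert [1]; see also [2, Lemma 3]. Feinberg and Huang [4] extended it to Borel spaces. These papers assume a state with uniformly bounded expected hitting times, and [4, Remark 14] notes that the transformation does not apply to the version of that assumption with an unbounded weight. What we add is to deflate along the *square root* of the weight. This makes the deflated kernel continuous in the action and a contraction for a norm equivalent to the given one. The passage from a drift function to its square root is itself a familiar device [12, Chapter 15]. For bounded costs and uniformly ergodic models, convergence of optimal average costs under a condition like our Assumption 4(a) is proved in [10, Theorem 3.5].

The control models are described in §2. The hypotheses and results are in §3, and all proofs are in §4.

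## 2. Markov control models

System (1) defines the model

$$\mathcal M_n:=(\mathbf X,\mathbf A,\{A(x)\mid x\in\mathbf X\},Q_n,c),\qquad n\in\overline{\mathbb N}.$$

Here $\mathbf X$ is a Borel subset of $\mathbb R^d$, $\mathbf A$ is a Borel space, and $A(x)\subset\mathbf A$ is the nonempty set of actions allowed at $x$. The set $\mathbf K:=\{(x,a)\mid a\in A(x)\}$ and the cost $c:\mathbf K\to\mathbb R$ are Borel. The transition law $Q_n(\cdot\mid x,a)$ is the distribution of $G_n(x,a)+\xi_0$, a probability measure on $\mathbf X$. We write $\mu(u):=\int u\,d\mu$ and $Q_nu(x,a):=\int u(y)\,Q_n(dy\mid x,a)$, and likewise for other kernels.

Let $\Pi$ be the class of all admissible policies, possibly randomized and history-dependent [6]. Stationary policies are identified with the set $\mathbf F$ of Borel maps $f$ with $f(x)\in A(x)$ for all $x$.

**AC criteria.** In the model $\mathcal M_n$, a policy $\pi$ and an initial state $x$ determine an expectation $E_x^{(n)\pi}$. The EAC and its optimal value are

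$$J_n(\pi,x):=\limsup_{N\to\infty}\frac1N E_x^{(n)\pi}\sum_{t=0}^{N-1}c(x_t,a_t),\qquad J_n^*(x):=\inf_{\pi\in\Pi}J_n(\pi,x).$$

A policy is *EAC optimal* if it attains the infimum for every $x$. The *sample path average cost* (SPAC) $J_n^0(\pi,x)$ is the same upper limit without the expectation. A policy $\pi^*$ is *SPAC optimal* if there is a constant $\widehat\varrho_n$ such that, for all $x$ and $\pi$, $J_n^0(\pi^*,x)=\widehat\varrho_n$ and $J_n^0(\pi,x)\ge\widehat\varrho_n$ almost surely.

## 3. Main results

The first three assumptions are those of [9].

**Assumption 1.** (a) The maps $G_n:\mathbf K\to\mathbf X$, $n\in\overline{\mathbb N}$, are continuous and satisfy (2).

(b) The $\xi_t$ have a continuous, bounded, positive density $\gamma$ on $\mathbf X$.

**Assumption 2.** For every $x$, the set $A(x)$ is compact and $c(x,\cdot)$ is lower semicontinuous (l.s.c.). There are a Borel function $w\ge1$ and a constant $\bar c_1$ with $0\le c(x,a)\le\bar c_1w(x)$ on $\mathbf K$.

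Let $\mathbf B_w$ be the Banach space of Borel functions on $\mathbf X$ with $\|u\|_w:=\sup|u|/w<\infty$, and let $\mathbf B_w^+$ be its closed cone of nonnegative functions.

**Assumption 3.** There are a probability measure $\nu$ and constants $\gamma_0>0$, $\beta\in(0,1)$, and, for each $f\in\mathbf F$ and *finite* $n$, a Borel function $0\le l_{f,n}\le1$, such that for all $x$:

(a) $Q_n(\cdot\mid x,f(x))\ge l_{f,n}(x)\,\nu(\cdot)$;

(b) $\nu(l_{f,n})\ge\gamma_0$;

(c) $\nu(w)<\infty$;

(d) $Q_nw(x,f(x))\le\beta w(x)+l_{f,n}(x)\nu(w)$.

The next conditions are not in [9]. Each is used only where it is named.

**Assumption 4.** (a) $\sup_{a\in A(x)}|G_n(x,a)-G_\infty(x,a)|\to0$ for each $x$.

(b) $Q_nw(x,a)\to Q_\infty w(x,a)$ for each $(x,a)\in\mathbf K$.

(c) $\inf\{c(x,a)\mid (x,a)\in\mathbf K,\ w(x)>k\}\to\infty$ as $k\to\infty$, where $\inf\emptyset:=\infty$.

For instance, (a) holds if the sets $A(x)$ are finite, and (b) and (c) hold if $w$ is bounded. An alternative to (b) is the following condition, which is Assumption 7 of [9].

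**Assumption 5.** There is a constant $\bar c_2$ with $c^2(x,a)\le\bar c_2w(x)$ on $\mathbf K$.

**Theorem 6.** *Let Assumptions 1–3 hold.*

(a) *For each $n\in\overline{\mathbb N}$ there are a constant $\varrho_n$, a function $h_n\in\mathbf B_w$ and a policy $f_n\in\mathbf F$ such that, for all $x$,*

$$\varrho_n+h_n(x)=\min_{a\in A(x)}\,[c(x,a)+Q_nh_n(x,a)]\tag{3}$$

*and $f_n(x)$ attains the minimum. The policy $f_n$ is EAC optimal for $\mathcal M_n$, and $J_n^*\equiv\varrho_n$.*

(b) *Under Assumption 4(a), $\liminf_n\varrho_n\ge\varrho_\infty$. Under Assumption 4(b) or Assumption 5, $\limsup_n\varrho_n\le\varrho_\infty$.*

(c) *Under Assumption 4(c), $h_n$ can be chosen nonnegative.*

Thus every conclusion of [9, Theorem 4] holds under Assumptions 1–4. The next result shows that each part of Assumption 4 is needed for this.

**Proposition 7.** *There are three families of models with $\mathbf X=\mathbb R$, each satisfying Assumptions 1–3, with the following respective properties.*

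(i) *Assumptions 4(b), 4(c) and 5 hold, but $\lim_n\varrho_n<\varrho_\infty$.*

(ii) *Assumptions 4(a) and 4(c) hold, but $\lim_n\varrho_n>\varrho_\infty$.*

(iii) *Assumptions 4(a), 4(b) and 5 hold, but for every $n$, no $h\in\mathbf B_w$ that is bounded below satisfies the optimality inequality*

$$\varrho_n+h(x)\ge\min_{a\in A(x)}\,[c(x,a)+Q_nh(x,a)]\qquad\forall x\in\mathbf X.\tag{4}$$

The sample path statement of [9, Corollary 8], obtained there from [8], also follows from Theorem 6. Its limit formula needs an extra hypothesis, by Proposition 7(i).

**Corollary 8.** *Let Assumptions 1–3 and 5 hold, and let $n\in\overline{\mathbb N}$. A stationary policy is EAC optimal for $\mathcal M_n$ if and only if it is SPAC optimal, and $\widehat\varrho_n=\varrho_n$. If Assumption 4(a) also holds, then $\widehat\varrho_n\to\widehat\varrho_\infty$.*

**Remark 9.** The three examples correspond to three steps in [9]. Example (i) concerns the exchange of a lower limit and a minimum between (41) and (42) there. Example (ii) concerns (38) there, where Fatou's lemma is applied to an upper limit with an unbounded cost. In example (iii), the function defined by (33) there is identically $+\infty$.

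## 4. Proofs

Assumptions 1–3 are in force until the proof of Proposition 7. Besides Banach's theorem, the proof of Theorem 6 uses three general facts.

*Selection* ([3, Corollary 1]; see also [6, Appendix D]). Suppose $\mathbf K$ is Borel with nonempty compact sections $A(x)$, and $v:\mathbf K\to\mathbb R$ is Borel and l.s.c. in $a$. Then some $f\in\mathbf F$ satisfies $v(x,f(x))=\min_{a\in A(x)}v(x,a)$ for all $x$. In particular, $\mathbf F\neq\emptyset$ and the minimum is Borel in $x$.

*Translation.* Extend $\gamma$ by zero outside $\mathbf X$. Then $Q_n(\cdot\mid x,a)$ has the density $\gamma(\cdot-G_n(x,a))$, and $z\mapsto\gamma(\cdot-z)$ is continuous from $\mathbb R^d$ to $L^1(\mathbb R^d)$.

*Fatou's lemma for varying measures.* If finite measures $\mu_k$ converge setwise to a finite measure $\mu$, and $v_k\ge0$ are Borel, then

$$\mu(\liminf_k v_k)\le\liminf_k\mu_k(v_k).\tag{5}$$

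Indeed, every simple function $0\le s\le\inf_{k\ge j}v_k$ satisfies $\mu(s)=\lim_k\mu_k(s)\le\liminf_k\mu_k(v_k)$. Take the supremum over $s$ and let $j\to\infty$.

**Lemma 10.** *For each $n\in\overline{\mathbb N}$ and $(x,a)\in\mathbf K$ there is $l\in[0,1]$ such that $R:=Q_n(\cdot\mid x,a)-l\nu$ is a nonnegative measure with $R(w)\le\beta w(x)$. For any such $l$,*

$$Q_nw(x,a)\le\beta w(x)+\nu(w),\qquad R(\sqrt w)\le\sqrt{\beta w(x)}.\tag{6}$$

*Proof.* By changing a member of $\mathbf F$ at one point, find $f\in\mathbf F$ with $f(x)=a$. For finite $n$ take $l=l_{f,n}(x)$. For $n=\infty$ let $l$ be a limit point of the numbers $l_{f,n}(x)$. By (2) and continuity of translation, $Q_n(\cdot\mid x,a)\to Q_\infty(\cdot\mid x,a)$ setwise. So Assumption 3(a) passes to the limit, and so does 3(d) by (5).

The first bound in (6) is immediate. The second is the Cauchy–Schwarz inequality, since $R(\mathbf X)\le1$. ∎

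For $n\in\overline{\mathbb N}$ define

$$\varphi:=\frac{\sqrt w}{1-\sqrt\beta},\qquad P_n(\cdot\mid x,a):=Q_n(\cdot\mid x,a)+\frac{\varphi(x)-1-Q_n\varphi(x,a)}{\nu(\varphi)}\,\nu(\cdot).\tag{7}$$

Note that $\varphi\ge1$, $\varphi\in\mathbf B_w$ and $P_n\varphi(x,a)=\varphi(x)-1$.

**Lemma 11.** (a) *Each $P_n(\cdot\mid x,a)$ is a finite nonnegative measure.*

(b) *There are $W\in\mathbf B_w$ with $W\ge w$ and $\theta\in(0,1)$ such that $P_nW(x,a)\le\theta W(x)$ for all $n\in\overline{\mathbb N}$ and $(x,a)\in\mathbf K$.*

(c) *Fix $x$. Let $n_k,n\in\overline{\mathbb N}$ and $a_k,a\in A(x)$ satisfy $G_{n_k}(x,a_k)\to G_n(x,a)$. Then $Q_{n_k}\varphi(x,a_k)\to Q_n\varphi(x,a)$, and $P_{n_k}(\cdot\mid x,a_k)\to P_n(\cdot\mid x,a)$ setwise.*

*Proof.* (a) With $R$ as in Lemma 10, (6) gives

$$R(\varphi)\le\sqrt\beta\,\varphi(x)=\varphi(x)-\sqrt{w(x)}\le\varphi(x)-1.$$

When $Q_n(\cdot\mid x,a)=R+l\nu$ is substituted in (7), the terms containing $l$ cancel. Hence

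$$P_n(\cdot\mid x,a)=R+\frac{\varphi(x)-1-R(\varphi)}{\nu(\varphi)}\,\nu\ \ge\ 0.$$

(b) The coefficient of $\nu$ in (7) is at most $\varphi(x)-1$, so $P_nw\le\beta w+\nu(w)\varphi$ by (6). Since $\varphi$ is a multiple of $\sqrt w$, there is $M>0$ with $\nu(w)\varphi\le\frac12(1-\beta)w+M$. For $W:=w+M\varphi$ we get

$$W-P_nW\ \ge\ (1-\beta)w-\nu(w)\varphi+M\ \ge\ \frac{1-\beta}2\,w\ \ge\ \frac{1-\beta}{2\|W\|_w}\,W.$$

(c) Let $q_k$ and $q$ be the densities of $Q_{n_k}(\cdot\mid x,a_k)$ and $Q_n(\cdot\mid x,a)$. Then $q_k\to q$ in $L^1$, and

$$\Big(\int_{\mathbf X}\sqrt w\,|q_k-q|\,dy\Big)^2\le\int_{\mathbf X}w\,(q_k+q)\,dy\cdot\int_{\mathbf X}|q_k-q|\,dy\to0,$$

because the first factor is bounded by (6). This proves the first claim, and the second follows from (7). ∎

*Proof of Theorem 6.* (a) For $u\in\mathbf B_w^+$ put

$$T_nu(x):=\min_{a\in A(x)}\,[c(x,a)+P_nu(x,a)].$$

The bracket is Borel on $\mathbf K$. It is l.s.c. in $a$ by Lemma 11(c) and (5). Hence $T_nu$ is Borel, and some member of $\mathbf F$ attains the minimum.

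By Lemma 11(a) and (b), $T_n$ is a monotone map of $\mathbf B_w^+$ into itself. It is a $\theta$-contraction for the norm $\|u\|_W:=\sup|u|/W$, which is equivalent to $\|\cdot\|_w$. Let $u_n$ be its fixed point and $f_n\in\mathbf F$ a minimizer for $T_nu_n$. Since $\|u_n\|_W\le\bar c_1+\theta\|u_n\|_W$, there is a constant $C$ such that

$$0\le u_n\le Cw\qquad\forall n\in\overline{\mathbb N}.\tag{8}$$

Now set

$$\varrho_n:=\nu(u_n)/\nu(\varphi),\qquad h_n:=u_n-\varrho_n\varphi\in\mathbf B_w.\tag{9}$$

By (7), $P_nu_n=Q_nh_n+\varrho_n\varphi-\varrho_n$. Therefore the equation $u_n=T_nu_n$ is exactly (3), with the same minimizer $f_n$.

Optimality follows in the usual way. Fix $\pi$ and $x$, and write $E:=E_x^{(n)\pi}$. Iterating (6) gives

$$Ew(x_t)\le w(x)+\nu(w)/(1-\beta)\qquad(t\in\mathbb N),\tag{10}$$

so $Eh_n(x_t)$ is bounded in $t$. Summing (3) along the trajectory gives

$$E\sum_{t=0}^{N-1}c(x_t,a_t)\ge N\varrho_n+h_n(x)-Eh_n(x_N),$$

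with equality for $\pi=f_n$. Dividing by $N$ and letting $N\to\infty$, we obtain $J_n(\pi,x)\ge\varrho_n=J_n(f_n,x)$.

(b) By (8), the functions $\underline u:=\liminf_nu_n$ and $\overline u:=\limsup_nu_n$ belong to $\mathbf B_w^+$.

Suppose Assumption 4(a) holds, and fix $x$. Choose $n_k\to\infty$ such that $u_{n_k}(x)\to\underline u(x)$ and $a_k:=f_{n_k}(x)$ converges to some $a\in A(x)$. Then $G_{n_k}(x,a_k)\to G_\infty(x,a)$. By Lemma 11(c) and (5),

$$\underline u(x)=\lim_k\,[c(x,a_k)+P_{n_k}u_{n_k}(x,a_k)]\ge c(x,a)+P_\infty\underline u(x,a)\ge T_\infty\underline u(x).$$

By monotonicity, $\underline u\ge T_\infty^j\underline u$ for all $j$, and so $\underline u\ge u_\infty$. Fatou's lemma and (9) give $\liminf_n\varrho_n\ge\varrho_\infty$.

Next suppose Assumption 4(b) holds, and fix $(x,a)\in\mathbf K$. By (2), Lemma 11(c) and (7), we have $P_n(\cdot\mid x,a)\to P_\infty(\cdot\mid x,a)$ setwise and $P_nw(x,a)\to P_\infty w(x,a)$. Applying (5) to $Cw-u_n\ge0$ yields

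$$\overline u(x)\le c(x,a)+\limsup_nP_nu_n(x,a)\le c(x,a)+P_\infty\overline u(x,a).$$

Thus $\overline u\le T_\infty\overline u$, and iteration gives $\overline u\le u_\infty$. Since $u_n\le Cw$ and $\nu(w)<\infty$, the reverse Fatou lemma and (9) give $\limsup_n\varrho_n\le\varrho_\infty$.

Finally, suppose Assumption 5 holds. By the second bound in (6), Assumptions 2 and 3 remain true with $(\sqrt w,\sqrt\beta)$ in place of $(w,\beta)$. By Lemma 11(c), the weight $\sqrt w$ satisfies Assumption 4(b). The numbers $\varrho_n=J_n^*$ do not depend on the weight, so the preceding case applies.

(c) Fix $n$ and let $\beta':=(1+\beta)/2$. By Assumption 4(c) and (6), there is $k$ such that $c(x,a)\ge\varrho_n$ and $Q_nw(x,a)\le\beta'w(x)$ whenever $w(x)>k$. Add a constant to $h_n$ so that $h_n\ge0$ on $\{w\le k\}$; this preserves (3).

Let $g:=\max(-h_n,0)$, which vanishes on $\{w\le k\}$. If $w(x)>k$, then (3) gives

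$$-h_n(x)\le-Q_nh_n(x,f_n(x))\le Q_ng(x,f_n(x))\le\beta'\|g\|_w\,w(x).$$

Hence $\|g\|_w\le\beta'\|g\|_w$, so $g=0$. ∎

*Proof of Proposition 7.* We first give the three families, then verify Assumption 3 for all of them together. Assumptions 1 and 2, and the stated parts of Assumptions 4 and 5, can be read off from the data. Put $\tau(y):=\max(1-|y|,0)$. In each case define $\varepsilon$ by $2\varepsilon:=\min_{|y|\le3}\gamma(y)$, so that $0<\varepsilon\le1/12$.

(i) Take standard normal disturbances, $A(x)=[0,1]$, $w\equiv1$ and $c(x,a)=I_{(-\infty,0)}(x)$. Let

$$G_n(x,a):=\tau((n+1)a-1),\qquad G_\infty:=0.$$

For each fixed $a$, $G_n(x,a)=0$ for all large $n$, so (2) holds. For finite $n$, the maximum of $G_n$ is $1$, attained at $a=1/(n+1)$. Therefore $\varrho_n=\operatorname{Prob}(\xi_0<-1)$ for every finite $n$, whereas $\varrho_\infty=1/2$.

(ii) Here and in (iii) there is a single action, which we omit from the notation. Put $z_k:=2^{-k}$, $z_\infty:=0$ and $\delta_k:=z_k/4$. Let $D_k$ be the closed interval with centre $2k+z_k$ and half-length $\delta_k$. Define

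$$G_n\equiv z_n,\qquad\gamma(y):=\kappa\Big[e^{-y^2}+\sum_{k\ge0}\tau\Big(\frac{y-2k}{\delta_k}\Big)\Big],\qquad c:=\sum_{k\ge0}\delta_k^{-1}I_{D_k},$$

where $\kappa>0$ is the normalizing constant. The spikes in $\gamma$ have disjoint supports, height $1$ and areas $\delta_k$. Thus $\gamma$ is a continuous, bounded, positive density. The states $x_1,x_2,\dots$ are i.i.d., so $\varrho_n=\int c(y)\gamma(y-z_n)\,dy$.

After translation by $z_n$, the $j$th spike has centre $2j+z_n$ and half-width $\delta_j$. It misses $D_k$ for $k\ne j$, because the centres are at least $1$ apart. For $n\ne j$, including $n=\infty$, it vanishes on $D_j$, because $|z_n-z_j|\ge2\delta_j$. For $n=j$ its support is $D_j$, and it contributes exactly $\kappa$ to $\varrho_n$. Hence

$$\varrho_n=\kappa H(z_n)+\kappa\quad(n<\infty),\qquad\varrho_\infty=\kappa H(0),\qquad\text{where }H(z):=\int c(y)e^{-(y-z)^2}dy.$$

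Since $\int_{D_k}c\,dy=2$ for each $k$, dominated convergence shows that $H$ is finite and continuous on $[0,1]$. So $\varrho_n\to\varrho_\infty+\kappa$, and $S:=\sup_{n\in\overline{\mathbb N}}\varrho_n$ is finite. We take $w:=1+\varepsilon c/S$.

(iii) Take standard normal disturbances, $G_n(x)=x/2$ for all $n$, $c=I_{(-\infty,0)}$ and $w(x)=1+\varepsilon|x|$. Starting from $x$, the state $x_t$ is normal with mean $2^{-t}x$ and variance $\frac43(1-4^{-t})$. The law $\mu:=N(0,4/3)$ is invariant, $E_xw(x_t)\to\mu(w)$, and $\varrho_n=\mu(c)=1/2$.

Suppose $h\in\mathbf B_w$ satisfies (4). Both sides of (4) have the same finite $\mu$-integral, so equality holds outside a Lebesgue null set $Z$. A chain started at $x\notin Z$ almost surely never enters $Z$, and therefore

$$h(x)=\sum_{t=0}^{N-1}\big[E_xc(x_t)-\tfrac12\big]+E_xh(x_N).$$

For $x>0$ every term of the sum is nonpositive. Keep only the first $m$ terms and let $N\to\infty$ to get

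$$h(x)\le\sum_{t=0}^{m-1}\big[E_xc(x_t)-\tfrac12\big]+\|h\|_w\,\mu(w)\qquad(x>0,\ x\notin Z).$$

For each $t$, $E_xc(x_t)\to0$ as $x\to\infty$. Thus $\inf h\le\|h\|_w\mu(w)-m/2$ for every $m$, and $h$ is not bounded below.

It remains to verify Assumption 3. Let $\nu$ be uniform on $[0,1]$, and put

$$l_{f,n}(x):=2\varepsilon\,I_{\{|G_n(x,f(x))|\le2\}},\qquad\gamma_0:=2\varepsilon,\qquad\beta:=\frac{1+3\varepsilon}{1+4\varepsilon}\ge1-\varepsilon.$$

Part (a) holds by the choice of $\varepsilon$. Part (b) holds because $|G_n|\le2$ for $x\in[0,1]$, and (c) because $w$ is locally bounded.

For (d), in (i) and (ii) we have $l_{f,n}\equiv2\varepsilon$ and $Q_nw\le1+\varepsilon\le\beta+2\varepsilon$. In (iii), $Q_nw(x)\le1+\varepsilon+\varepsilon|x|/2$. For $|x|\le4$ this is at most $(1-\varepsilon)w(x)+2\varepsilon$, and for $|x|>4$ it is at most $\beta w(x)$. As $\nu(w)\ge1$, (d) follows in every case. ∎

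*Proof of Corollary 8.* We use the standard martingale argument (cf. [7, Chapter 11], [8]). As in the proof of Theorem 6(b), we may apply Theorem 6(a) with the weight $\sqrt w$. This gives a solution $h$ of (3) with $h^2\in\mathbf B_w$, and a minimizer $f^*\in\mathbf F$.

Fix $\pi$ and $x$. By (10), $\sup_tEh^2(x_t)<\infty$. Hence $\sum_{N\ge1}h^2(x_N)/N^2<\infty$ almost surely, and $h(x_N)/N\to0$. The martingale differences $Y_t:=h(x_{t+1})-Q_nh(x_t,a_t)$ are bounded in $L^2$, so $N^{-1}\sum_{t<N}Y_t\to0$ almost surely. By (3),

$$\sum_{t<N}c(x_t,a_t)\ge N\varrho_n+h(x)-h(x_N)+\sum_{t<N}Y_t,$$

with equality under $f^*$. Thus $f^*$ is SPAC optimal and $\widehat\varrho_n=\varrho_n$.

Given $f\in\mathbf F$, the models with action sets $\{f(x)\}$ satisfy the same assumptions. By what was just proved, there is a constant $\varrho(f)$ such that, for every $x$, $J_n(f,x)=\varrho(f)$ and $J_n^0(f,x)=\varrho(f)$ almost surely. Optimality of $f$ in either sense is therefore equivalent to $\varrho(f)=\varrho_n$. The last assertion follows from Theorem 6(b). ∎
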